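# The Shape of Learning in Every Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the optimal probability of identifying the best arm after $t$ pulls, for every $t$ and every bandit whose means are known up to a permutation. We also determine the order of the optimal mutual information. This holds up to an additive constant in general, and without one when the root-mean-square gap is comparable to the median gap. Gu, Han and Qian found both curves for equal gaps. The general curves are governed by a truncated gap entropy. In particular, gap entropy cannot be avoided even by a learner who is told all the means, and one fixed-budget algorithm that is told nothing matches this learner on every instance at constant confidence. The converses follow from two inequalities for the number of pulls of the best arm.

## 1 Introduction

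Fix $n\ge2$ means $\mu_1>\mu_2\ge\dots\ge\mu_n$, with gaps $\Delta_i=\mu_1-\mu_i$. A uniformly random permutation $\pi$ hides arm $i$ under the label $\pi(i)$. The learner knows the means but not $\pi$, and searches for $a^\star=\pi(1)$. Rewards are either $\mathcal N(\mu_i,1)$ with means in $[0,1]$, or $\mathrm{Ber}(\mu_i)$ with means in $[\eta,1-\eta]$ for a fixed $\eta\in(0,1/4]$. Writing $\mathcal H_t$ for the history after $t$ pulls and $\hat a$ for the output, we study

$$
p_t^\star=\sup_{\mathrm{Alg}}\mathbb P(\hat a=a^\star),\qquad I_t^\star=\sup_{\mathrm{Alg}}I(a^\star;\mathcal H_t).
$$

Gu, Han and Qian (2025) characterized these quantities when $\Delta_2=\dots=\Delta_n$. There the success probability grows linearly after a short burn-in, while the information has a linear, a quadratic and a second linear phase. Their case study raises three questions about general instances.

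1. *Which curves occur?* With gaps at many scales, the learner must decide both how many arms to examine and how finely to resolve them.
2. *What does search alone cost?* Algorithms that must be correct on all instances pay more than $\sum_{i\ge2}\Delta_i^{-2}$, by a factor called the gap entropy (Chen and Li, 2016). This could be a price for not knowing the means, or a part of the search itself.
3. *What should a converse track?* Gu, Han and Qian showed that mutual information cannot always deliver the right bound on $p_t^\star$. Some other quantity must control both curves.

**Notation and terminology.** Logarithms are natural. The constants in $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ are universal, apart from a dependence on $\eta$. We write $\mathsf H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. The history includes the learner's random seed, and $N_i$ is the total number of pulls of arm $i$, that is, of label $\pi(i)$. Both reward families are 1-subgaussian, and two reward laws whose means differ by $d$ satisfy

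$$
\mathsf H^2\asymp\mathrm{KL}\asymp\chi^2\asymp d^2. \tag{1}
$$

### 1.1 Main results and discussions

The *level* $\ell(i)$ of arm $i\ge2$ is the integer $r\ge0$ with $2^{-r-1}<\Delta_i\le2^{-r}$. Put $\ell(1)=\infty$, and let $n_r$ count the arms at level $r$. For a nonnegative vector $g$ with sum $|g|$, let

$$
\Psi(g)=\sum_r g_r\log\frac{e|g|}{g_r}.
$$

For $4^R\le s<4^{R+1}$ with $R\ge0$ an integer, define

$$
g_r(s)=4^r\,\#\{i:\ell(i)\wedge R=r\},\qquad G(s)=|g(s)|,\qquad W(s)=\Psi(g(s)),
$$

and set $G(0)=W(0)=0$. Thus $G(s)\asymp\sum_i(s\wedge\Delta_i^{-2})$, and $W(s)/G(s)$ is one plus the entropy of this sum across levels. As we will see, $W(s)$ is the work needed to screen all arms to resolution $s^{-1/2}$ while keeping the best one.

To describe the information, define

$$
K(s)=-\log\Big(\frac1n\sum_{i=1}^ne^{-s\Delta_i^2}\Big),\qquad
J_t=\max_{s\in\{1,\dots,t\}}K(s)\Big(1\wedge\frac t{W(s)}\Big).
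$$

Finally, let $\delta=\Delta_{\lfloor n/2\rfloor+1}$ be the median gap, and let $\rho=\frac1n\sum_i\Delta_i^2/\delta^2\ge\frac12$.

**Theorem 1.1.** *For every instance and every integer $t\ge1$,*

$$
p_t^\star\asymp\frac t{W(t)},\qquad 1+I_t^\star\asymp1+J_t,\qquad \frac{J_t}{\rho}\lesssim I_t^\star\lesssim J_t.
$$

For equal gaps $\Delta$, we have $\rho\asymp1$, $W(s)\asymp s+n(s\wedge\Delta^{-2})$ and $K(s)\asymp s\Delta^2\wedge\log n$. This recovers the theorem of Gu, Han and Qian.

Other instances have quite different shapes. For $\Delta_i=((i-1)/n)^\alpha$ and $t\ge16$, Theorem 1.1 gives the following, with constants depending on $\alpha$.

| | Range of $t$ | $p_t^\star$ | $I_t^\star$ |
|---|---|---|---|
| $0<\alpha<\frac12$ | $t\le n$ | $\dfrac tn$ | $\dfrac{t\log t}n$ |
| $\alpha=\frac12$ | $t\le n\log n\log\log n$ | $\dfrac t{n\log t\log\log t}$ | $\dfrac{t/n}{\log(2+t/n)}$ |
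| $\alpha>\frac12$ | $t\le n^{2\alpha}$ | $\dfrac{t^{1/(2\alpha)}}n$ | $\log\Big(1+\dfrac tn\Big)$ |

The quantity that controls both curves is the law of $N_1$.

**Theorem 1.2.** *Every algorithm that stops after a possibly random number $\tau$ of pulls satisfies*

$$
\text{(a)}\quad\mathbb E\,W(N_1)\lesssim\mathbb E\,\tau,\qquad\qquad
\text{(b)}\quad I(a^\star;\mathcal H_\tau)\lesssim\mathbb E\,K(N_1).
$$

The second question has the following answer. Let $\Gamma=\Psi((4^rn_r)_{r\ge0})$. This is of order $(1+\mathrm{Ent})\sum_{i\ge2}\Delta_i^{-2}$, where $\mathrm{Ent}$ is the gap entropy of Chen and Li.

**Corollary 1.3.** *An algorithm that knows the means and succeeds with probability at least $0.9$ has $\mathbb E\tau\gtrsim\Gamma$. Conversely, one algorithm, given only the budget $t$, succeeds with probability at least $0.9$ on every instance with $t\ge C\Gamma$.*

The main difficulty lies in the converse. A learner who knows the means also knows how many arms lie at each level. It can notice that a good arm is missing and return to the labels it has abandoned. Moreover, it need not be correct on any modified instance. We use two tools to deal with this.

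1. *A multiplicative swap bound.* The Hellinger cost of exchanging two arms is controlled by the pulls of either one of them. This remains useful when the success probability is tiny.
2. *A decoy lemma.* A learner that abandons one arm early must also abandon a definite fraction of any large group of nearby arms. We prove this by passing to an environment where these arms are exchangeable until they have been pulled often.

### 1.2 Related work

**Learning curves.** The question of the shape of learning is due to Gu, Han and Qian (2025), following the study of regret by Garivier, Ménard and Stoltz (2019). The Brownian equal-gap problem has recently been solved exactly, for a fixed horizon by Doerks, Ekström and Tolonen-Weckström (2026), and for information under a mean-time budget in arXiv:2612.45534.

**Permutation lower bounds.** Audibert, Bubeck and Munos (2010) bound the error exponent under permutations in terms of $\max_{i\ge2}i\Delta_i^{-2}$. Simchowitz, Jamieson and Recht (2017) prove the bound $\sum_{i\ge2}\Delta_i^{-2}$ at constant confidence by swapping two arms. Our Lemma 3.2 is a multiplicative version of their idea. Katz-Samuels and Jamieson (2020) treat the search for good arms. These bounds have no entropy term.

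**Gap entropy.** Chen and Li (2015, 2016) identified the cost of many scales, building on Farrell (1964). They conjectured that $\Gamma$ is the instance-wise complexity, at constant confidence, of algorithms that are correct on every instance. Chen, Li and Qiao (2017) proved a nearly matching upper bound and a restricted lower bound. A recent preprint of Aronow, Kallus and Lopatto (2026) proves the conjecture.

Summing error probabilities over scales comes from this literature. Our lower bound requires correctness on only one multiset of means, and it extends to small success probabilities. Our algorithm combines known ingredients: subsampling, the elimination scheme of Karnin, Koren and Somekh (2013), and the error allocation of Chen, Li and Qiao.

### 1.3 Organization

Section 2 proves achievability for the success probability, and Appendix A does so for the information. Section 3 proves Theorem 1.2 and derives the converses. Section 4 discusses stopping times, unknown means and the factor $\rho$.

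## 2 Achievability

We first record some elementary facts. The function $\Psi$ is homogeneous and increasing in each coordinate. Passing from $s$ to $4s$ splits the last coordinate of $g(s)$ in two and multiplies one part by four. Hence $W$ is nondecreasing, and for $s\ge1$,

$$
W(4s)\le7W(s),\qquad W(s)\ge G(s)\ge\frac14\sum_i(s\wedge\Delta_i^{-2})\ge\frac s4. \tag{2}
$$

The function $K$ is increasing and concave, with $K(0)=0$. Jensen's inequality gives $K(s)\le\rho\delta^2s\le s$.

We use median elimination (Even-Dar, Mannor and Mansour, 2002). Given a set $S$ of 1-subgaussian arms and $\gamma\in(0,1]$, it makes $O(|S|/\gamma^2)$ pulls. With probability at least $31/32$ it returns an arm whose mean is within $\gamma$ of the best in $S$.

Let $\phi(x)=x\log(e+t/x)$, with $\phi(0)=0$. Choose a constant $C_1\ge1024$ so that round $r$ below makes at most $C_1\phi(x_r)$ pulls.

> **Algorithm 1: Screen$(t,q)$.** Put each label in $S_0$ independently with probability $q$. If $S_0$ is empty, return any label. For $r=0,1,\dots$, set $x_r=4^r|S_r|$ and do the following.
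>
> 1. If $C_1\sum_{r'\le r}\phi(x_{r'})>t$, return a uniformly random element of $S_r$.
> 2. Run median elimination on $S_r$ with $\gamma=2^{-r}/8$, obtaining a label $b$.
> 3. Pull each $a\in S_r$ a further $\lceil1024\cdot4^r\log(e+t/x_r)\rceil$ times, with average reward $\hat\mu_a$.
> 4. Set $S_{r+1}=\{a\in S_r:\hat\mu_a\ge\hat\mu_b-2^{-r}/4\}$.

The algorithm makes at most $t$ pulls and does not use the means. Let $\mathcal E_r$ be the event that $S_r$ is formed and contains $a^\star$.

**Lemma 2.1.** *There is a constant $\varepsilon\in(0,1/20]$ with the following property. Suppose that $4^R\le1\vee\varepsilon t$ and $qW(4^R)\le\varepsilon t$, and condition on $a^\star\in S_0$. With probability at least $0.99$, the set $S_R$ is formed and $a^\star$ is never removed. Moreover,*

$$
\mathbb E\big[(|S_R|-1)\mathbf 1_{\mathcal E_R}\big]\le q\,4^{-R}\big(G(4^R)-4^R\big). \tag{3}
$$

**Proof.** In round $r$, a given difference of two averages exceeds its expectation by $2^{-r}/8$ with probability at most $(e+t/x_r)^{-4}\le\frac1{32}\wedge\frac{x_r}t$. So this round removes $a^\star$ with probability at most $x_r/t$. By step 1, these probabilities sum to at most $1/C_1$.

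If $a^\star\in S_r$, an arm of level at most $r$ survives round $r$ with probability at most $1/16$. Therefore

$$
\mathbb E\big[(|S_r|-1)\mathbf 1_{\mathcal E_r}\big]\le q\sum_{i\ge2}16^{-(r-\ell(i))_+}.
$$

This gives (3). With $g=g(4^R)$, it also gives, for $r\le R$,

$$
\mathbb E[x_r\mathbf 1_{\mathcal E_r}]\le4^r+q\sum_{r'\le R}4^{-|r-r'|}g_{r'}.
$$

It remains to show that the budget suffices when $R\ge1$. The function $\phi$ is increasing, concave and subadditive, and $\phi(4^{-j}x)\le4^{-j}(1+j\log4)\phi(x)$. Hence

$$
\begin{aligned}
\mathbb E\sum_{r<R}\phi(x_r)\mathbf 1_{\mathcal E_r}
&\lesssim\phi(4^R)+\sum_r\phi(qg_r)\\
&\le\phi(4^R)+qW(4^R)+\phi(qG(4^R))
\le3\varepsilon t\log(e+1/\varepsilon).
\end{aligned}
$$

For small $\varepsilon$, Markov's inequality bounds by $0.005$ the probability of stopping before $S_R$ is formed while $a^\star$ is still present. ∎

**Theorem 2.2.** *If $q\le\varepsilon t/W(t)$, then Screen$(t,q)$ succeeds with probability at least $q/20$. In particular, $p_t^\star\gtrsim t/W(t)$.*

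**Proof.** Take the largest $R$ with $4^R\le1\vee\varepsilon t$. The right side of (3) is at most $4$. So, given $a^\star\in S_0$, with probability at least $0.49$ the best arm is never removed and $|S_R|\le9$. The success probability is at least $0.49q/9$. By (2), the choice $q=\varepsilon t/W(t)$ is at most one. ∎

For the achievability in Corollary 1.3, take $q=1$ and the largest $R$ with $4^R\le\varepsilon t/4$. If $t\ge C\Gamma$ with $C$ large, then $4^R\ge100\Gamma$. Consequently $R>\ell(2)$ and

$$
G(4^R)-4^R\le\Gamma,\qquad W(4^R)\le2(\Gamma+4^R)\le\varepsilon t.
$$

Lemma 2.1 now gives $S_R=\{a^\star\}$ with probability at least $0.98$.

## 3 Converse

We may assume that the number of pulls has a deterministic bound $T$. The general case follows by truncation and monotone convergence. We write $\mathcal H$ for the final history and $\mathbb P$ for the law of $(\pi,\mathcal H)$.

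### 3.1 Comparing two arms

Let $P$ and $Q$ be the laws of $(\pi,\mathcal H)$ for one algorithm in two environments, with $\pi$ uniform in both. Let $d_k$ be the difference between the means they assign to the $k$th reward. It is a function of $\pi$ and the past, and is zero after the algorithm stops. Write $P_k,Q_k$ for the restrictions to time $k$. Telescoping the Hellinger affinity and using (1) gives

$$
\mathsf H^2(P,Q)\asymp\sum_k\int d_k^2\sqrt{\mathrm dP_{k-1}\,\mathrm dQ_{k-1}}. \tag{4}
$$

**Lemma 3.1.** *If $\sum_kd_k^2\le L$ always, where $L\ge1$, then $\chi^2(P\|Q)\le e^{CL}\mathsf H^2(P,Q)$.*

**Proof.** The likelihood ratio $\Lambda_k=\mathrm dP_k/\mathrm dQ_k$ is a $Q$-martingale whose increments have conditional variance at most $Cd_k^2\Lambda_{k-1}^2$. Let $\sigma$ be its exit time from $(1/2,2)$, capped at $T$. By (4),

$$
\mathbb E_Q(\Lambda_\sigma-1)^2\lesssim\mathbb E_Q\sum_{k\le\sigma}d_k^2\lesssim\mathsf H^2(P,Q).
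$$

Since $\Lambda_k^2\exp(-C\sum_{l\le k}d_l^2)$ is a supermartingale,

$$
\mathbb E_Q(\Lambda_T-\Lambda_\sigma)^2\le e^{CL}\,\mathbb E_Q[\Lambda_\sigma^2\mathbf 1_{\sigma<T}]\le4e^{CL}\,\mathbb E_Q(\Lambda_\sigma-1)^2.
$$

The two left sides add up to $\chi^2(P\|Q)$. ∎

For $0<\Delta\le1$, put

$$
u_i(\Delta)=\mathbb E[\Delta^2N_i\wedge1].
$$

Let $\mathbb P^{ij}$ be the law obtained by exchanging the means of arms $i$ and $j$. Since $\pi$ is uniform, this is also the law of $(\pi\circ(i\,j),\mathcal H)$ under $\mathbb P$.

**Lemma 3.2 (Swap bound).** *There is a constant $\kappa\ge1$ such that, whenever $|\mu_i-\mu_j|\le\Delta$,*

$$
\mathsf H^2(\mathbb P,\mathbb P^{ij})\lesssim u_i(\Delta),\qquad u_j(\Delta)\le\kappa\,u_i(\Delta).
$$

**Proof.** We use the standard inequality

$$
\mathbb E_Qf\le2\mathbb E_Pf+2\mathsf H^2(P,Q)\qquad\text{for }0\le f\le1. \tag{5}
$$

Let $b=\lceil\Delta^{-2}\rceil$. Stop the algorithm if arms $i$ and $j$ together reach $b$ pulls. Let $bX$ and $bY$ be their numbers of pulls in the stopped run, and put $x=\mathbb EX\le u_i(\Delta)$ and $y=\mathbb EY$. Under $\mathbb P^{ij}$ these two expectations are exchanged.

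Let $h^2$ be the squared Hellinger distance between the stopped laws. Only pulls of $i$ and $j$ contribute to (4). By Cauchy–Schwarz, each of the two arms contributes at most $\Delta^2\sqrt{bx\cdot by}$. Thus $h^2\lesssim\sqrt{xy}$. Applying (5) to $X$ gives $y\le2x+C\sqrt{xy}$, so $y\lesssim x$ and $h^2\lesssim x$.

The stopped and full runs agree unless $X+Y=1$. Hence

$$
\mathsf H^2(\mathbb P,\mathbb P^{ij})\le h^2+2(x+y)\lesssim x.
$$

The second claim follows from (5) with $f=\Delta^2N_i\wedge1$. ∎

### 3.2 Comparing one arm with many

Swapping $i$ and $j$ says little if $j$ is pulled very often, because the learner may then identify $i$ by exclusion. The next lemma shows that exclusion is of little help against a large group.

**Lemma 3.3 (Decoys).** *There is a constant $C_0\ge1$ with the following property. Let $L\ge1$ and $0<\Delta\le1$. Let $i$ be an arm, and let $D$ be a set of at least $e^{C_0L}$ arms whose means are within $\Delta$ of $\mu_i$. Let $\mathcal S$ be a set of labels determined by $\mathcal H$, each pulled at most $L/\Delta^2$ times. Then*

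$$
\mathbb P(\pi(i)\in\mathcal S)\le e^{-L}u_i(\Delta)+\frac{e^{C_0L}}{|D|}\sum_{j\in D}\mathbb P(\pi(j)\in\mathcal S).
$$

**Proof.** Write $u=u_i(\Delta)$, and let $\beta$ be the average of $\mathbb P(\pi(j)\in\mathcal S)$ over $D$. We will choose an integer $b=e^{O(L)}$, and then $C_0$ large enough that $|D|\ge2b^2$.

*An auxiliary environment.* Divide $[\mu_i-\Delta,\mu_i+\Delta]$ into $b$ equal intervals. One of them contains the means of at least $|D|/(2b)\ge b$ arms of $D\setminus\{i\}$. Let $B$ consist of the $b$ arms among these that are least likely to lie in $\mathcal S$. Then

$$
\sum_{j\in B}\mathbb P(\pi(j)\in\mathcal S)\le2b^2\beta. \tag{6}
$$

Let $\nu$ be the mean of some arm in $B$, and let $s=\lfloor L/\Delta^2\rfloor$. Define $Q$ by giving mean $\nu$ to the first $s$ rewards of each arm in $B\cup\{i\}$, and leaving all other rewards unchanged.

We have $\sum_kd_k^2\le5L$. By the chain rule and Lemma 3.2,

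$$
\mathsf H^2(\mathbb P,Q)\le\mathrm{KL}(\mathbb P\|Q)
\lesssim\Delta^2\mathbb E[N_i\wedge s]+\frac{\Delta^2}{b^2}\sum_{j\in B}\mathbb E[N_j\wedge s]\lesssim Lu.
$$

So Lemma 3.1 bounds both $\chi^2(\mathbb P\|Q)$ and $\chi^2(Q\|\mathbb P)$ by $Au$, where $A=e^{CL}$ does not depend on $b$. For every event $E$ and every $z>0$, Cauchy–Schwarz gives

$$
\mathbb P(E)\le Q(E)+\sqrt{Au\,Q(E)}\le(1+z)Q(E)+Au/z. \tag{7}
$$

The same holds with $\mathbb P$ and $Q$ exchanged.

*Exchangeability.* Say that an arm is *opened* when it is selected for the $(s+1)$st time. Under $Q$, exchanging $\pi(i)$ and $\pi(j)$ for $j\in B$ preserves the likelihood of any history with at most $s$ rewards from each of these two labels. Labels in $\mathcal S$ are never opened, so

$$
Q(\pi(i)\in\mathcal S,\ j\text{ is never opened})\le Q(\pi(j)\in\mathcal S). \tag{8}
$$

Now consider the order in which the arms of $B\cup\{i\}$ are opened. For $1\le k\le b$, let $O_k$ be the event that $i$ is the $k$th. Let $F_k$ be the event that at least $k$ are opened and $i$ is not among the first $k$.

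Apply the symmetry at the $k$th opening, before its reward is seen. For $j\in B$, the probability that $i$ is opened at this moment and $j$ is still unopened equals the same probability with $i$ and $j$ exchanged. Summing over $j$ gives

$$
Q(F_k)=(b+1-k)\,Q(O_k).
$$

For $k\ge2$, the events $F_k$ and $O_k$ are disjoint subsets of $F_{k-1}$. The identity then implies $Q(O_{k-1})\ge Q(O_k)$. Therefore

$$
Q(F_b)=Q(O_b)\le\frac{Q(N_i>s)}b\le\frac{3Au}b, \tag{9}
$$

where the last step uses $\mathbb P(N_i>s)\le u$ and the reverse form of (7) with $z=1$.

*Returning to $\mathbb P$.* If $\pi(i)\in\mathcal S$, then either some $j\in B$ is never opened or $F_b$ occurs. Combine (6), (8), (9) and the reverse form of (7) with $z=b^2$ to get

$$
Q(\pi(i)\in\mathcal S)\le4b^4\beta+4Au/b.
$$

Finally, apply (7) with $z=2Ae^L$, and choose $b=\lceil24A^2e^{2L}\rceil$. This gives

$$
\mathbb P(\pi(i)\in\mathcal S)\le e^{-L}u+12Ae^Lb^4\beta.
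$$

For a large constant $C_0$, we have $e^{C_0L}\ge12Ae^Lb^4\ge2b^2$. ∎

### 3.3 The work inequality and the success probability

**Proof of Theorem 1.2(a).** Put $v_r=u_1(2^{-r})$. This sequence is nonincreasing, and we may assume it is positive. By Lemma 3.2,

$$
v_r/\kappa\le\mathbb E[4^{-r}N_j\wedge1]\le\kappa v_r\qquad\text{whenever }\ell(j)\ge r. \tag{10}
$$

For each nonempty level $r$, let $i_r$ be an arm of that level with the smallest expected number of pulls, and set

$$
L_r=\Big\lceil4\kappa^3\,\frac{\mathbb EN_{i_r}}{4^rv_r}\Big\rceil.
$$

By (10), $L_r\ge4\kappa^2$, and

$$
\sum_r4^rn_rv_rL_r\lesssim\mathbb E\tau. \tag{11}
$$

Call a nonempty level $r$ *crowded* if at least $e^{C_0L_r}$ arms have level at least $r$.

*Step 1: few crowded levels are cheap.* We claim that for every $z>0$ and every integer $L\ge1$,

$$
\#\{r\text{ crowded}:L_r=L,\ z<v_r\le2z\}\lesssim Le^{C_0L}. \tag{12}
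$$

The indices with $z<v_r\le2z$ form an interval. Let $r_0$ be its first element, and fix a constant integer $j_0$ with $4^{j_0}\ge8\kappa^2$. It suffices to count the levels with $r\ge r_0+j_0$.

For such a level, let $i=i_r$ and consider the window $U_r=(4^{r-j_0},L4^r]$. By (10) and Markov's inequality,

$$
\begin{aligned}
\frac{v_r}\kappa
&\le4^{-j_0}\,\mathbb E[4^{-(r-j_0)}N_i\wedge1]+\mathbb P(N_i\in U_r)+\mathbb P(N_i>L4^r)\\
&\le\frac{v_r}{4\kappa}+\mathbb P(N_i\in U_r)+\frac{v_r}{4\kappa}.
\end{aligned}
$$

Let $D$ consist of the $\lceil e^{C_0L}\rceil$ best arms. This set is the same for all the levels being counted. Apply Lemma 3.3 with $\Delta=2^{-r}$ to the set of labels whose number of pulls lies in $U_r$. Since $e^{-L}\kappa v_r\le v_r/(4\kappa)$, we obtain

$$
\frac1{|D|}\sum_{j\in D}\mathbb P(N_j\in U_r)\ge\frac{z\,e^{-C_0L}}{4\kappa}.
$$

Sum this over the levels being counted. An integer lies in at most $j_0+1+\log_4L$ windows, and all the windows lie above $4^{r_0}$. Also, (10) gives $\mathbb P(N_j>4^{r_0})\le2\kappa z$ for $j\in D$. The left sides therefore sum to $O(Lz)$, which proves (12).

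*Step 2: bounding the entropy.* Fix $R\ge0$ and write $g=g(4^R)$. Define

$$
w_r=\begin{cases}e^{-(C_0+1)L_r}\,v_R/v_r&\text{if }r<R\text{ is crowded},\\ 2^{r-R}&\text{for all other }r\le R.\end{cases}
$$

Group the crowded levels by $L_r$ and by the dyadic size of $v_r/v_R$. Then (12) gives $\sum_rw_r\lesssim1$. By Gibbs' inequality,

$$
W(4^R)\le C\,G(4^R)+\sum_{r<R}g_r\log(1/w_r).
$$

Consider a nonempty level $r<R$ that is not crowded. Either $R-r\le\log_2n_r\lesssim L_r$, or $g_r\le4^R2^{r-R}$. The levels of the second kind contribute $O(4^R)$ in total. As $4^R\le G(4^R)$, it follows that

$$
W(4^R)\lesssim G(4^R)+\sum_{r<R}4^rn_r\Big(L_r+\log\frac{v_r}{v_R}\Big). \tag{13}
$$

*Step 3: averaging.* On the event $N_1\ge1$, apply (13) with $R=\lfloor\log_4N_1\rfloor$. Events involving $R$ below are understood to include $N_1\ge1$. We have $\mathbb P(R>r)\le v_r$ and

$$
\mathbb E\,G(N_1)\le\mathbb EN_1+\sum_r4^rn_rv_r.
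$$

For $z>0$, let $r'$ be the first index with $v_{r'}<z$. Then $\mathbb P(v_R<z)=\mathbb P(N_1\ge4^{r'})\le v_{r'}<z$. Hence

$$
\mathbb E\Big[\mathbf 1_{R>r}\log\frac{v_r}{v_R}\Big]\le\int_0^\infty\mathbb P(v_R<v_re^{-y})\,\mathrm dy\le v_r.
$$

Thus $\mathbb E\,W(N_1)\lesssim\mathbb EN_1+\sum_r4^rn_rv_rL_r$, and (11) completes the proof. ∎

**Converse for $p_t^\star$.** Take an algorithm with budget $t$ and success probability $p$, and append $t$ pulls of its output. The new algorithm has $N_1\ge t$ with probability at least $p$. Theorem 1.2(a) gives $pW(t)\lesssim t$.

**Converse in Corollary 1.3.** After truncation at a large horizon, the event $\hat a=\pi(1)$ has probability at least $0.8$ under $\mathbb P$ and at most $0.2$ under $\mathbb P^{12}$. By Lemma 3.2, $u_1(\Delta_2)\gtrsim1$. So $N_1\ge c\Delta_2^{-2}$ with probability at least $c$. On this event, (2) gives $W(N_1)\gtrsim W(4^{\ell(2)+1})\ge\Gamma$. Theorem 1.2(a) yields $\mathbb E\tau\gtrsim\Gamma$.

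### 3.4 Mutual information

**Proof of Theorem 1.2(b).** Let $P_a$ be the law of $\mathcal H$ given $a^\star=a$, and let $\bar P$ be the average of these laws. Put

$$
Z_a=\frac{\mathrm dP_a}{\mathrm d\bar P}=n\,\mathbb P(a^\star=a\mid\mathcal H),\qquad\imath=\log Z_{a^\star},\qquad\lambda_0=8C_0.
$$

The mutual information equals $\frac1n\sum_a\mathbb E[Z_a\log Z_a-Z_a+1]$. The function $x\log x-x+1$ is $O((\sqrt x-1)^2)$ on $[0,e^{\lambda_0}]$, and is at most $x\log x$ beyond that range. Hence

$$
I(a^\star;\mathcal H)\lesssim\frac1n\sum_a\mathsf H^2(P_a,\bar P)+\mathbb E[\imath\,\mathbf 1_{\imath\ge\lambda_0}]. \tag{14}
$$

From $-\log x\ge1-x$ we also have

$$
\frac1n\sum_i(s\Delta_i^2\wedge1)\lesssim K(s). \tag{15}
$$

*The first term.* Couple $P_a$ and $P_{a'}$ by exchanging the arms under labels $a$ and $a'$. Convexity, Lemma 3.2 and (15) give

$$
\frac1n\sum_a\mathsf H^2(P_a,\bar P)\le\frac1{n^2}\sum_{a,a'}\mathsf H^2(P_a,P_{a'})\le\frac1n\sum_{i\ge2}\mathsf H^2(\mathbb P,\mathbb P^{1i})\lesssim\mathbb E\,K(N_1).
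$$

*The second term.* Since $\imath\le\log n$, fix $\lambda\in[\lambda_0,\log n]$. The list $\mathcal T=\{a:Z_a\ge e^\lambda\}$ satisfies

$$
\mathbb P(a^\star\in\mathcal T)=\mathbb P(\imath\ge\lambda),\qquad\mathbb E|\mathcal T|\le ne^{-\lambda}\,\mathbb P(\imath\ge\lambda).
$$

Let $k=\lceil ne^{-\lambda/2}\rceil$ and $L=\lambda/(4C_0)\ge2$. Then $k\ge e^{\lambda/2}\ge e^{C_0L}$. Apply Lemma 3.3 with $i=1$, $D=\{1,\dots,k\}$ and $\Delta=\Delta_k$ to the labels in $\mathcal T$ that were pulled at most $L/\Delta_k^2$ times. This gives

$$
\mathbb P(\imath\ge\lambda)\le\mathbb P(N_1\Delta_k^2>L)+e^{-L}u_1(\Delta_k)+e^{-\lambda/4}\,\mathbb P(\imath\ge\lambda).
$$

If $s\Delta_k^2>L$, then $e^{-K(s)}\le e^{-\lambda/2}+e^{-L}\le e^{-L/2}$. At least half of the arms have gap at least $\Delta_k$, so (15) gives $u_1(\Delta_k)\lesssim\mathbb E\,K(N_1)$. Absorbing the last term, we find

$$
\mathbb P(\imath\ge\lambda)\lesssim\mathbb P\Big(K(N_1)\ge\frac\lambda{8C_0}\Big)+e^{-\lambda/(4C_0)}\,\mathbb E\,K(N_1).
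$$

The second term of (14) equals $\lambda_0\mathbb P(\imath\ge\lambda_0)+\int_{\lambda_0}^\infty\mathbb P(\imath\ge\lambda)\,\mathrm d\lambda$. It is therefore $O(\mathbb E\,K(N_1))$. ∎

**Converse for $I_t^\star$.** Every integer $s\le t$ satisfies $K(s)\le J_t(1+W(s)/t)$. Since $N_1\le t$, the two parts of Theorem 1.2 give

$$
I(a^\star;\mathcal H_t)\lesssim J_t\Big(1+\frac{\mathbb E\,W(N_1)}t\Big)\lesssim J_t. \tag{16}
$$

## 4 Discussions

### 4.1 Stopping times

Let $I_{t,\mathrm E}^\star$ be the optimal information under the constraint $\mathbb E\tau\le t$. This relaxation simply removes the restriction $s\le t$.

**Proposition 4.1.** *The information bounds of Theorem 1.1 hold for $I_{t,\mathrm E}^\star$, with $J_t$ replaced by $\sup_{s\in\{1,2,\dots\}}K(s)(1\wedge t/W(s))$.*

**Proof.** The argument for (16) applies unchanged. For achievability at $s>t$, run a near-optimal algorithm with budget $s$ with probability $t/s$, and otherwise stop at once. This shows that $I_{t,\mathrm E}^\star\ge(t/s)I_s^\star$. Now apply Theorem 1.1 and the bound $(t/s)J_s\ge tK(s)/(4W(s))$, which follows from (2). ∎

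For equal gaps this gives $I_{t,\mathrm E}^\star\asymp(1\wedge t\Delta^2/n)\log n$, as conjectured by Gu, Han and Qian.

### 4.2 Unknown means

By Theorem 2.2, a learner aiming at a prescribed success probability needs no knowledge of the instance. Competing at all success probabilities at once has a price, which we can identify.

**Proposition 4.2.** *One algorithm, given only $t$, has success probability $\Omega(p_t^\star/\log n)$ on every instance. For Bernoulli rewards, $n\ge4$ and $t\ge16n$, every algorithm has success probability $O(p_t^\star/\log n)$ on some instance.*

The proof is in Appendix B.

### 4.3 The factor $\rho$

The formula $J_t$ can overestimate information below a constant number of nats when a few arms are far worse than the rest. For example, with Bernoulli rewards a direct computation gives

$$
I_1^\star\asymp\frac1n\Big(\frac1n\sum_i\Delta_i\Big)^2,\qquad J_1\asymp\frac1{n^2}\sum_i\Delta_i^2.
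$$

We do not determine the exact order of $I_t^\star$ when $J_t=O(1)$ and $\rho$ is unbounded. The results on $p_t^\star$ have no such restriction.

## Appendix A. Achievability for Mutual Information

For a list $\mathcal T$ determined by the history, put $\alpha=\mathbb P(a^\star\in\mathcal T)$ and $\beta=\mathbb E|\mathcal T|/n$. When $\alpha\ge\beta$, data processing gives

$$
I(a^\star;\mathcal H_t)\ge\mathrm{KL}\big(\mathrm{Ber}(\alpha)\|\mathrm{Ber}(\beta)\big)\ge\max\Big\{\alpha\log\frac\alpha{e\beta},\ \frac{(\alpha-\beta)^2}{2\alpha}\Big\}. \tag{17}
$$

Let $s$ attain the maximum in $J_t$, and let $K_0$ be a large constant.

**Case 1: $K(s)\ge K_0$.** Then $s\ge K_0$. Let $s'=4^R$ be the largest power of four not exceeding $\varepsilon s/2$, and put $q=1\wedge\varepsilon t/(2W(s))$.

Run Screen$(t/2,q)$ until $S_R$ is formed. If it is formed and $s'|S_R|\le t/2$, pull each of its labels $s'$ more times. List those whose new average is at least $\mu_1-2/\sqrt{s'}$. In all other cases return the empty list.

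Given $a^\star\in S_0$, inequality (3) yields $\mathbb E[s'|S_R|\mathbf 1_{\mathcal E_R}]\le\varepsilon t$. Hence

$$
\alpha\ge q(0.99-2\varepsilon)(1-e^{-2})\ge q/2.
$$

Arm $i$ is listed with probability at most

$$
q\exp\big(-(\sqrt{s'}\Delta_i-2)_+^2/2\big)\le q\,e^{2-s'\Delta_i^2/4},
$$

so $\beta\le qe^{2-K(s'/4)}$. By concavity, $K(s'/4)\ge\varepsilon K(s)/32$. For large $K_0$, (17) gives

$$
I_t^\star\ge\alpha\big(K(s'/4)-4\big)\gtrsim qK(s)\gtrsim J_t.
$$

**Case 2: $K(s)<K_0$.** Here $J_t<K_0$, so $1+J_t\lesssim1+I_t^\star$. We also have $K(s)\lesssim\rho\delta^2(s\wedge\delta^{-2})$. At least half of the gaps are at most $\delta$, so (2) gives $W(s)\gtrsim n(s\wedge\delta^{-2})$. Thus

$$
J_t\lesssim\rho\,(1\wedge t\delta^2/n).
$$

It remains to show that $I_t^\star\gtrsim1\wedge t\delta^2/n$. Put $k=t\wedge\lfloor\delta^{-2}\rfloor$ and $m=n\wedge\lfloor t/k\rfloor$, and pull $m$ fixed labels $k$ times each. For Gaussian and binomial laws, the total variation distance between sums of $k$ rewards with means $\mu_1$ and $\mu_1-\delta$ is of order $\delta\sqrt k$. It is attained by a threshold test. List the labels that pass this test.

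The probability of passing increases with the mean, and at least half of the gaps are at least $\delta$. Therefore $\alpha\le m/n$ and $\alpha-\beta\gtrsim(m/n)\delta\sqrt k$. By (17),

$$
I_t^\star\gtrsim mk\delta^2/n\asymp1\wedge t\delta^2/n.
$$

This completes the proof of Theorem 1.1. ∎

## Appendix B. Proof of Proposition 4.2

**Achievability.** By Theorem 1.1 and (2), $1/n\lesssim t/W(t)\le4$. Run Screen$(t,\varepsilon2^{-j})$ with $j$ uniform on $\{0,\dots,\lceil\log_2(Cn)\rceil\}$. For some $j$, the rate $\varepsilon2^{-j}$ is at most $\varepsilon t/W(t)$ and of the same order. Theorem 2.2 applies to this choice.

**Converse.** Consider the levels $r$ with $t/n\le4^r\le t$. There are $\Theta(\log n)$ of them. In instance $r$, arm 1 has mean $\frac12+2^{-r}\le\frac34$ and all other arms have mean $\frac12$. Its optimal success probability is of order $t/(n4^r)$. Let $p_r$ be the success probability of a given algorithm on this instance.

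Let $Q$ be the law when all means equal $\frac12$. Under $Q$, the output equals $\pi(1)$ with probability $1/n$, and $\mathbb E_QN_1\le t/n$. Recode the observed rewards of arm 1 as $\xi_l\in\{\pm1\}$, and let $M$ be the maximum of their partial sums. Doob's inequality gives $\mathbb E_QM^2\le4t/n$.

The likelihood ratio of instance $r$ with respect to $Q$ is $\prod_l(1+2^{1-r}\xi_l)$. It can reach $2$ only if $M\ge2^r/3$, and it is at most $3$ when it first does so. Hence

$$
p_r\le\frac2n+3\,Q(M\ge2^r/3).
$$

Summing over $r$,

$$
\sum_r\frac{n4^r}t\,p_r\lesssim1+\frac nt\,\mathbb E_QM^2\lesssim1.
$$

So one of the $\Theta(\log n)$ terms is $O(1/\log n)$. ∎
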